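\documentclass{article}
\usepackage[centering,total={410pt,610pt}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\numberwithin{equation}{section}

\title{A Short Proof of the Tight Rate in Subgradient Norm\\ of the Proximal Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The norm of the last subgradient produced by the proximal point algorithm is at most the initial distance to a minimizer divided by the sum of the step lengths.
Earlier proofs of this tight bound add up quadratic inequalities with weights chosen to make the unwanted terms cancel.
We give a geometric proof that needs no such calculation: one affine minorant of the objective is carried from the last iterate back to the first, and is tilted toward each tangent on the way.
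The tight rate in function value comes out of the same argument.

\bigskip

\noindent\textbf{Keywords:}
proximal point algorithm, affine minorant, subgradient norm, tight convergence rate.
\end{abstract}

\section{Introduction}

Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be closed, proper and convex, written $f\in\mathcal{F}_{0,\infty}(\mathbb{R}^n)$, and suppose that the problem
\begin{equation*}
\min_{x\in\mathbb{R}^n} f(x)
\end{equation*}
has a solution $x_*$.
We write $\langle\cdot,\cdot\rangle$ for the dot product and $\|\cdot\|$ for its norm.
A symmetric positive definite matrix $B$ defines the inner product $\langle x,y\rangle_B=\langle Bx,y\rangle$ and the pair of dual norms
\[
\|x\|_B=\sqrt{\langle Bx,x\rangle},\qquad \|g\|_{B^{-1}}=\sqrt{\langle g,B^{-1}g\rangle}.
\]
Our subject is the proximal point algorithm (PPA), recalled in Algorithm~\ref{alg}.

\begin{algorithm}[h]
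\caption{Proximal point algorithm}
\label{alg}
\SetKwInOut{Input}{input}
\Input{$f\in\mathcal{F}_{0,\infty}(\mathbb{R}^n)$, $x_0\in\mathbb{R}^n$, $N\geq 1$, and $\alpha_1,\ldots,\alpha_N>0$.}
\For{$i=1,\ldots,N$}{
$\displaystyle x_i=\argmin_{y\in\mathbb{R}^n}\Bigl\{\alpha_i f(y)+\tfrac12\|y-x_{i-1}\|_B^2\Bigr\}$.
}
\end{algorithm}

\noindent The optimality condition of the $i$th step reads
\begin{equation}
\label{sub}
g_i:=\frac{B(x_{i-1}-x_i)}{\alpha_i}\in\partial f(x_i),\qquad 1\leq i\leq N,
\end{equation}
and nothing else about the iterates will be used.
We abbreviate $\sigma_i=\alpha_1+\cdots+\alpha_i$, with $\sigma_0=0$.

The proximal mapping is due to Moreau \cite{Mor65} and the algorithm to Martinet \cite{Mar70}.
Its basic convergence theory was developed by Rockafellar \cite{Roc76} and G\"uler \cite{Gul91}.

\subsection{The tight rates and their known proofs}

Taylor, Hendrickx and Glineur determined the worst case of the PPA in function value.

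\begin{theorem}[{\cite[Theorem~4.1]{THG17}}]
\label{thm:value}
If $\|x_0-x_*\|_B\leq R$, then $f(x_N)-f(x_*)\leq R^2/(4\sigma_N)$.
\end{theorem}

\noindent They conjectured its counterpart for the subgradient norm \cite[Conjecture~4.2]{THG17}, which became the main result of Gu and Yang.

\begin{theorem}[{\cite[Theorem~4.1 and Corollary~4.2]{GY23}}]
\label{thm:GY}
If $\|x_0-x_*\|_B\leq R$, then the subgradient $g_N\in\partial f(x_N)$ in \eqref{sub} satisfies
\[
\|g_N\|_{B^{-1}}\leq\frac{R}{\sum_{i=1}^N\alpha_i}.
\]
\end{theorem}

The proof in \cite{GY23} exhibits Lagrange multipliers for a performance estimation problem, and then writes the remainder as a sum of squares in each of three cases.
Berg Thomsen, Upadhyaya, Goujaud, Dieuleveut and Taylor \cite[Theorem~2]{BUGDT26} recently gave a much shorter proof of both theorems.
They find a potential function by semidefinite programming and verify that it decreases at every step.

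A short proof is also implicit in G\"uler's work \cite{Gul91}; see the account in \cite[Lemma~23]{PS10}.
For $B=I$ and every $u\in\operatorname{dom}f$, he shows that
\begin{equation}
\label{guler}
\|x_N-u\|^2+2\sigma_N\bigl(f(x_N)-f(u)\bigr)+\sigma_N^2\|g_N\|^2\leq\|x_0-u\|^2,
\end{equation}
and the choice $u=x_*$ gives the bound of Theorem~\ref{thm:GY}.
The derivation of \eqref{guler} has four parts:
\begin{enumerate}
\item[(a)] the norms $\|g_i\|$ are shown to be nonincreasing;
\item[(b)] the subgradient inequalities between $x_i$ and $u$ are multiplied by $2\alpha_i$, rewritten in terms of squared distances, and summed;
\item[(c)] the descent inequalities $f(x_{i-1})-f(x_i)\geq\alpha_i\|g_i\|^2$ are multiplied by $2\sigma_{i-1}$ and summed by parts;
\item[(d)] the two sums are added so that the intermediate function values cancel, and the remaining terms are collected by means of (a) and $\sum_i(\alpha_i^2+2\alpha_i\sigma_{i-1})=\sigma_N^2$.
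\end{enumerate}
Carried out one step at a time, the same calculation shows that the left side of \eqref{guler} is a potential function.

\subsection{Contribution and organization}

The contribution of this note is a new proof of these known bounds.
We keep the one-line observation (a), and replace (b), (c) and (d) by one geometric fact: where a segment leaves a ball, its direction has a nonnegative inner product with the outward radius.
There are no squared distances to expand, no multipliers or potential to find, and no cancellation to check.
The minimizer enters only at the end, through the Cauchy--Schwarz inequality.

The tools are classical.
Taking a convex combination of an affine minorant and a tangent is the aggregation step of bundle methods \cite{Kiw83}, and the shortest vector on a segment between subgradients is used in Wolfe's method \cite{Wol75}.
Dual lower bounds underlying primal convergence guarantees are studied by Grimmer and Wang \cite{GW26}.
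What appears to be new is to aggregate backward along the proximal trajectory while holding the norm of the slope at $\|g_N\|$.

Section~\ref{sec:min} explains the idea.
Section~\ref{sec:proof} contains the proof, first for $B=I$ and then for general $B$.
Section~\ref{sec:end} closes with two remarks.

\section{Affine minorants}
\label{sec:min}

Let $B=I$ and put $\gamma=\|g_N\|$.
By \eqref{sub}, we have $x_{i-1}=x_i+\alpha_ig_i$, and each \emph{tangent}
\[
\ell_i(x)=f(x_i)+\langle g_i,x-x_i\rangle,\qquad 1\leq i\leq N,
\]
satisfies $\ell_i\leq f$.
For $N=1$, Theorem~\ref{thm:GY} follows by evaluating the tangent at $x_0$:
\[
f(x_1)+\alpha_1\gamma^2=\ell_1(x_0)\leq\ell_1(x_*)+\gamma R\leq f(x_*)+\gamma R.
\]
The two inequalities use only the following properties of $\ell_1$.

\begin{definition}[Admissible minorant]
An affine function $\ell$ is \emph{admissible} if $\ell\leq f$ and $\|\nabla\ell\|\leq\gamma$.
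\end{definition}

For general $N$ we therefore look for an admissible function whose value at $x_0$ is at least $f(x_N)+\sigma_N\gamma^2$.
The tangent $\ell_N$ would do if it rose by $\alpha_i\gamma^2$ from each $x_i$ to $x_{i-1}$, but the trajectory may turn.
The remedy is to let the minorant turn with it.

\section{Proof of the tight rate}
\label{sec:proof}

We begin with the standard observation (a); compare \cite[Lemma~11]{PS10}.
For $1\leq i<N$, the monotonicity of $\partial f$ and $x_i-x_{i+1}=\alpha_{i+1}g_{i+1}$ give $\langle g_i-g_{i+1},g_{i+1}\rangle\geq0$.
Hence $\|g_i\|\geq\|g_{i+1}\|$ by the Cauchy--Schwarz inequality, and so $\|g_i\|\geq\gamma$ for $1\leq i\leq N$.

Now let $\ell$ be admissible and $1\leq i\leq N$.
Tilt $\ell$ toward $\ell_i$ as far as admissibility allows.
That is, set
\[
\ell^+=(1-\theta)\ell+\theta\ell_i,\qquad q=\nabla\ell^+,
\]
with the largest $\theta\in[0,1]$ for which $\|q\|\leq\gamma$.
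Then $\ell^+$ is admissible, and $\ell^+(x_i)\geq\ell(x_i)$ because $\ell_i(x_i)=f(x_i)\geq\ell(x_i)$.
Since $\|g_i\|\geq\gamma$, the maximality of $\theta$ implies that $\|q\|=\gamma$ and that $q$ is the point of the segment $[q,g_i]$ nearest to the origin.
Thus $\langle q,g_i-q\rangle\geq0$, that is, $\langle q,g_i\rangle\geq\gamma^2$, and
\begin{equation}
\label{step}
\ell^+(x_{i-1})=\ell^+(x_i)+\alpha_i\langle q,g_i\rangle\geq\ell(x_i)+\alpha_i\gamma^2.
\end{equation}

Start from the admissible function $\ell_N$ and tilt successively for $i=N,\ldots,1$.
By \eqref{step}, the resulting admissible function $\ell$ satisfies
\[
f(x_N)+\sigma_N\gamma^2\leq\ell(x_0)\leq\ell(u)+\gamma\|x_0-u\|\leq f(u)+\gamma\|x_0-u\|
\]
for every $u\in\mathbb{R}^n$.
For $u=x_*$ we have $f(u)\leq f(x_N)$, and therefore $\sigma_N\gamma\leq\|x_0-x_*\|$, the case $\gamma=0$ being trivial.
This completes the proof of the following statement.

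\begin{theorem}
\label{thm:main}
Let $f\in\mathcal{F}_{0,\infty}(\mathbb{R}^n)$, and run the PPA with $B=I$ from any $x_0$, with any positive step lengths.
Then, for all $N\geq1$ and $u\in\mathbb{R}^n$,
\[
f(x_N)-f(u)+\sigma_N\|g_N\|^2\leq\|g_N\|\,\|x_0-u\|.
\]
In particular, $\|g_N\|\leq R/\sigma_N$ whenever $\|x_0-x_*\|\leq R$ for a minimizer $x_*$.
\end{theorem}

The argument is valid for any inner product.
For general $B$, relation \eqref{sub} says that $\tilde g_i=B^{-1}g_i$ satisfies
\[
x_{i-1}=x_i+\alpha_i\tilde g_i,\qquad f(x)\geq f(x_i)+\langle\tilde g_i,x-x_i\rangle_B\quad\text{for all }x.
\]
So the proof applies word for word with $\tilde g_i$ and $\langle\cdot,\cdot\rangle_B$ in place of $g_i$ and $\langle\cdot,\cdot\rangle$.
As $\|\tilde g_N\|_B=\|g_N\|_{B^{-1}}$, we obtain Theorem~\ref{thm:GY} in full.
Theorem~\ref{thm:value} follows as well, because $t(R-\sigma_Nt)\leq R^2/(4\sigma_N)$ for all real $t$.

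\begin{corollary}
Let $f\in\mathcal{F}_{0,\infty}(\mathbb{R}^n)$, let $B$ be symmetric positive definite, and let $\|x_0-x_*\|_B\leq R$ for a minimizer $x_*$.
For any positive step lengths and every $N\geq1$, the PPA satisfies
\begin{equation}
\label{joint}
0\leq f(x_N)-f(x_*)\leq\|g_N\|_{B^{-1}}\bigl(R-\sigma_N\|g_N\|_{B^{-1}}\bigr),
\end{equation}
where $g_N=B(x_{N-1}-x_N)/\alpha_N\in\partial f(x_N)$.
Consequently,
\[
\|g_N\|_{B^{-1}}\leq\frac{R}{\sum_{i=1}^N\alpha_i}
\qquad\text{and}\qquad
f(x_N)-f(x_*)\leq\frac{R^2}{4\sum_{i=1}^N\alpha_i}.
\]
\end{corollary}

\noindent The examples of \cite{THG17} show that these bounds are attained, already for $n=1$.
Take $\|x_0\|_B=R>0$ and $f(x)=c\|x\|_B$ with $0<c\leq R/\sigma_N$.
The vector $cBx_0/R$ is a subgradient of $f$ at $tx_0$ for every $t\geq0$, so the iterates are $x_i=(1-c\sigma_i/R)x_0$.
Hence $\|g_N\|_{B^{-1}}=c$ and $f(x_N)-f(x_*)=c(R-\sigma_Nc)$, which is the upper bound in \eqref{joint}.
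The choice $c=R/\sigma_N$ attains the subgradient bound, and $c=R/(2\sigma_N)$ attains the function value bound.

\section{Concluding remarks}
\label{sec:end}

Both tight rates of the PPA follow from the existence of one affine minorant, which plays for $N$ steps the role that the tangent plays for a single step of length $\sigma_N$.
Its construction uses neither finite dimension nor the existence of a minimizer.
The first inequality of Theorem~\ref{thm:main} therefore holds in every real Hilbert space, even when $f$ is unbounded below.

The proof can also be read in terms of the supremum $f_\gamma$ of all admissible functions, which is the Pasch--Hausdorff ($\gamma$-Lipschitz) envelope of $f$; see \cite[Chapter~9]{RW98}.
Taking suprema in \eqref{step} shows that the $i$th proximal step lowers $f_\gamma$ by at least $\alpha_i\gamma^2$.
On the other hand, $f_\gamma(x_0)$ exceeds the minimum of $f_\gamma$ by at most $\gamma R$.
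The rate $\gamma\leq R/\sigma_N$ is the comparison of these two quantities.

\end{document}
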